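# Exact Learning Curves for Kernel Regression with Large Symmetry Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples is a symmetry worth? For high-dimensional kernel regression, Mei, Misiakiewicz and Montanari answered this question for groups that save at most a factor of the dimension, and for sample sizes on the plateaus of the learning curve. Larger groups, and the transitions between plateaus, have remained open. We determine the asymptotic risk of augmented kernel ridge regression for every permutation group and at every polynomial sample size, provided that the explicit or implicit ridge is not negligible. The result extends to all compact groups that satisfy a moment condition on the character. For permutation groups, each degree is learned at the optimal sample size, up to an arbitrarily small power of the dimension. For every group of degeneracy $\alpha$, with no bound on $\alpha$, augmentation saves a factor $d^\alpha$. The main tool is a variance bound for quadratic forms in invariant harmonics that holds for all compact groups.

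**Keywords:** Data Augmentation, Invariance, Kernel Ridge Regression, Learning Curves, Random Matrices

## 1 Introduction

Many prediction problems come with a group of symmetries. An image can be shifted, a signal on the sphere can be rotated, and the nodes of a graph can be relabeled, all without changing the response. Training on the transformed inputs should then be comparable to collecting more data, and one would like to know how much more.

Kernel regression in high dimension is a model in which this question can have an exact answer. Without symmetry, its learning curve is a staircase. In dimension $d$, when $d^\ell\ll n\ll d^{\ell+1}$, the estimator learns the part of the target of degree at most $\ell$ and nothing else (Ghorbani et al., 2021). Mei et al. (2021) say that a group has *degeneracy* $\alpha$ if, for every degree $k\ge\alpha$, the invariant harmonics make up a fraction of order $d^{-\alpha}$ of all harmonics of that degree. For $\alpha\le1$, they prove that augmentation shifts the plateaus of the staircase by a factor $d^\alpha$.

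However, many symmetries of interest are larger. Rotations of spherical signals have $\alpha=3/2$, and relabelings of sets and graphs have no finite degeneracy. Even for $\alpha\le 1$, their theorem does not give the risk between two plateaus. The difficulty is that a sharp analysis needs the invariant harmonics to concentrate. For a general group they have no explicit basis, and the standard estimates for all harmonics are too coarse for such a small subspace.

In this paper, we obtain the required concentration from the character of the group. Our main contributions are as follows.

1. For every compact group, we bound the variance of any quadratic form in the invariant harmonics by a moment of $\operatorname{tr}g$ (Section 4.1).
2. We derive the exact asymptotic risk of the augmented estimator, including at the transitions and for minimum-norm interpolation. The condition on the group holds for *every* permutation group. The target need not be invariant (Section 4.2).
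3. For permutation groups, we show that degree $\ell$ is learned once $n$ exceeds the number of invariant polynomials of degree at most $\ell$ by a small power of $d$. No method can use substantially fewer samples (Section 4.3).
4. We remove the restriction $\alpha\le1$ from the $d^\alpha$ gain (Section 4.4), and work out rotations, sets, graphs and multiply transitive groups (Section 5).

## 2 Some related work

**Invariant kernels in high dimension.** The closest work is Mei et al. (2021). They also treat random features and the hypercube, which we do not. Misiakiewicz and Mei (2022) and Xiao et al. (2022) study specific convolutional kernels with pooling.

**Other measures of the gain from invariance.** Chen et al. (2020) formulate augmentation as averaging the loss over orbits, and identify this average with a conditional expectation. Elesedy (2021), Bietti et al. (2021) and Tahmasebi and Jegelka (2023) give bounds and rates for invariant kernel methods. Recent work considers partial augmentation for projection estimators (Tahmasebi et al., 2026), efficient computation of invariant estimators (Soleymani et al., 2026), and learning across dimensions with symmetric polynomials (Tahmasebi and Weber, 2026). These works do not identify the limiting risk of kernel ridge regression when $n$ is polynomial in $d$.

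**Exact learning curves.** The risk formula below was predicted by Bordelon et al. (2020) and Jacot et al. (2020). It is proved for linear models in Hastie et al. (2022) and Cheng and Montanari (2024). For the trivial group it is proved in Misiakiewicz (2022), Hu and Lu (2022) and Xiao et al. (2022). Misiakiewicz and Saeed (2024) prove it for general kernels whose features satisfy concentration assumptions. We establish concentration of this kind for invariant features.

We follow Mei et al. (2022) and Misiakiewicz and Saeed (2024) in treating the high degrees as an implicit ridge. The use of quadratic forms in leave-one-out arguments is classical (see Bai and Zhou, 2008). We give that part of the proof in full because our hypotheses differ.

## 3 Methodology for augmented kernel regression

### 3.1 The estimator

We observe i.i.d. copies $(x_i,y_i)_{i\le n}$ of a pair $(x,y)$, where $x$ is uniform on the unit sphere of $\mathbb R^d$. The risk of a predictor is $R(f)=\mathbb E(y-f(x))^2$. Fix a function
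$$h(s)=\sum_{j\ge0}a_js^j,\qquad a_j>0,\qquad \sum_j j^\gamma a_j<\infty\ \text{ for some }\gamma\in(0,1].$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $h(\langle x,x'\rangle)$. The Gaussian kernel is an example.

Let $G\subseteq O(d)$ be a closed subgroup, and let $\mathbb E_g$ denote the Haar average. For $\lambda>0$, the augmented estimator minimizes the orbit-averaged loss (Chen et al., 2020) plus a ridge penalty:
$$\hat f=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^n\mathbb E_g\,(y_i-f(gx_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$
For $\lambda=0$ we take the limit $\lambda\downarrow0$.

The objective is strictly convex and invariant, so its minimizer is invariant. The invariant functions in $\mathcal H$ have the reproducing kernel $H_G(x,x')=\mathbb E_g h(\langle x,gx'\rangle)$. Hence, as observed by Li et al. (2019) and Mei et al. (2021),
$$\hat f(x)=\sum_i\beta_iH_G(x,x_i),\qquad \beta=(K+\lambda I)^{+}Y,$$
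where $K_{ij}=H_G(x_i,x_j)$ and $Y=(y_i)_{i\le n}$.

We let $d\to\infty$ with $h$ fixed. The group, $n$, $\lambda$ and the law of $y$ may depend on $d$. Constants in $\lesssim$ and $\asymp$ may depend on $h$ and on fixed parameters, but not on $d$.

### 3.2 The spectrum and the character

Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. Let $D_k$ be the dimension of its invariant subspace, and let $z_k(x)\in\mathbb R^{D_k}$ list an orthonormal basis of that subspace. We write $D_{\le \ell}=\sum_{k\le\ell}D_k$, and define $D_{<\ell}$ similarly.

The kernel $h(\langle x,x'\rangle)$ has a single eigenvalue $\xi_k$ on degree $k$. Since orbit averaging is the orthogonal projection onto invariant functions,
$$H_G(x,x')=\sum_{k\ge0}\xi_k\,z_k(x)^\top z_k(x').$$
We measure the group through the moments of its character,
$$M_k=\mathbb E_g\max(1,|\operatorname{tr}g|)^k .$$
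They satisfy $M_k\le M_{k+1}\le dM_k$.

**Lemma 1 (Spectrum and character).** *For fixed $k$ and $\ell$:*

1. *$N_k\xi_k\to a_k$, so that $\xi_k\asymp d^{-k}$. Also $\sup_{j>\ell}\xi_j\lesssim d^{-\ell-1}$.*
2. *$D_k\le M_k$. If $\operatorname{tr}g\ge0$ for all $g\in G$, then $M_k\asymp D_{\le k}$.*
3. *$\sum_{j\ge\ell}\xi_jD_j\lesssim d^{-\ell}M_\ell$.*

*Proof.* See Appendix A.2. ∎

For a permutation matrix, $\operatorname{tr}g$ counts fixed points. Thus all our results for nonnegative characters apply to all permutation groups.

### 3.3 The candidate learning curve

Suppose that $\lambda>0$ or $\sum_kD_k>n$. Then there is a unique $\kappa>0$ such that
$$n=\frac\lambda\kappa+\sum_kc_kD_k,\qquad c_k=\frac{\xi_k}{\xi_k+\kappa}.\tag{1}$$
Let $f_k$ be the projection of $\mathbb E[y\mid x]$ onto the invariant harmonics of degree $k$, and put $\sigma^2=\mathbb Ey^2-\sum_k\|f_k\|^2$. Thus $\sigma^2$ collects the label noise and the non-invariant part of the target. Define
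$$R_*=\frac{\sigma^2+\sum_k(1-c_k)^2\|f_k\|^2}{1-\frac1n\sum_kc_k^2D_k}.$$

## 4 Theoretical results

### 4.1 Quadratic forms in invariant harmonics

The following bound is non-asymptotic and places no condition on the group.

**Theorem 2 (Variance bound for invariant features).** *Let $0\le l\le k$ with $k\ge1$. For every closed $G\subseteq O(d)$ and every $A\in\mathbb R^{D_k\times D_l}$,*
$$\operatorname{Var}\big(z_k(x)^\top A\,z_l(x)\big)\le C_k\,\|A\|_F^2\,\min(D_k,M_{k-1}),$$
*where $C_k$ depends only on $k$.*

*Proof.* See Appendix A.3. ∎

**Interpretation.** For the trivial group, $M_{k-1}=d^{k-1}$. That bound applies to any subspace of harmonics, but it gives concentration of $|z_k|^2$ only when $D_k\gg d^{k-1}$. Theorem 2 shows that orbit averaging shrinks the fluctuations along with the dimension. For a nonnegative character, $M_{k-1}\le M_k^{1-1/k}\lesssim D_{\le k}^{1-1/k}$, however large the group is.

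### 4.2 The exact risk

The next assumptions involve a fixed $\delta\in(0,1/2]$ and are required for all large $d$. They remain true if $\delta$ is decreased.

**Assumption A (Polynomial scaling).** $d^\delta\le n\le d^{1/\delta}$ and $\mathbb E|y|^{2+\delta}\le1/\delta$.

**Assumption B (Effective ridge).** $\kappa\ge d^{-1/\delta}$ and $\lambda+\tau\ge\delta n\kappa$, where $\tau=\sum_{k:\,\xi_k\le\kappa d^{-\delta}}\xi_kD_k$.

**Assumption C (Character condition).** For each fixed $k\ge1$ there is $\delta_k>0$ such that $c_k\min(D_k,M_{k-1})\lesssim nd^{-\delta_k}$.

The quantity $\tau$ is the ridge induced by the high degrees. Assumption B allows $\lambda=0$. It excludes the case in which the low degrees use up almost all $n$ degrees of freedom in (1).

**Theorem 3 (Learning curve of the augmented estimator).** *Under Assumptions A, B and C,*
$$R(\hat f)=R_*+o_P(1).$$

*Proof.* See Appendix B. ∎

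In our notation, $G$ has degeneracy $\alpha\ge0$ if $D_k\asymp d^{k-\alpha}$ for every fixed integer $k\ge\alpha$.

**Proposition 4 (The character condition is often automatic).** *Under Assumption A, Assumption C holds for every $\lambda$ in each of the following cases:*

1. *$\operatorname{tr}g\ge0$ for all $g\in G$;*
2. *$G$ has degeneracy $\alpha\le2$;*
3. *$G$ has degeneracy $\alpha$ and $n\ge d^{2\alpha+2}$.*

*Proof.* See Appendix C.1. ∎

### 4.3 The staircase for permutation groups

Write $R_\ell=\sigma^2+\sum_{k>\ell}\|f_k\|^2$. This is the risk of the best invariant polynomial of degree at most $\ell$.

**Corollary 5 (Augmentation is sample-optimal).** *Suppose that Assumption A holds and that $\operatorname{tr}g\ge0$ on $G$. Fix $\ell\ge0$. Suppose that $n\ge d^\delta D_{\le\ell}$, that $0\le\lambda\le nd^{-\ell-\delta}$, and that*
$$n\le d^{-\delta}D_{\ell+1}\qquad\text{or}\qquad\lambda\ge nd^{-\ell-1+\delta}.$$
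*Then $R(\hat f)=R_\ell+o_P(1)$.*

*Proof.* See Appendix C.2. ∎

The threshold $D_{\le\ell}$ cannot be improved. Draw an invariant polynomial of degree at most $\ell$ with i.i.d. $\mathcal N(0,1/D_{\le\ell})$ coefficients. Then $n$ noiseless observations reveal at most $n$ linear functionals of these coefficients. Every estimator therefore has expected squared error at least $1-n/D_{\le\ell}$.

**Finite augmentation.** When $\lambda\ge d^{-O(1)}$, the Haar average can be replaced by $m$ random transforms. Given the data, the operator and the right-hand side of the normal equations in $\mathcal H$ are then averages of bounded i.i.d. terms. The estimator changes by $O_P(d^{O(1)}m^{-1/2})$ in $\mathcal H$. Thus polynomially many transforms suffice, even for exponentially large groups.

### 4.4 Groups of arbitrary degeneracy

Write $\tau_\ell=\sum_{k>\ell}\xi_kD_k$.

**Corollary 6 (The $d^\alpha$ gain for every $\alpha$).** *Suppose that Assumption A holds, that $G$ has degeneracy $\alpha\ge0$, and that $n\ge d^\delta D_{<\alpha}$.*

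1. *If $d^{\ell-\alpha+\delta}\le n\le d^{\ell+1-\alpha-\delta}$ and $\lambda=d^{-\alpha+\delta/2}$, then $R(\hat f)=R_\ell+o_P(1)$.*

*Suppose in addition that one of the cases of Proposition 4 applies. Then $R(\hat f)=R_*+o_P(1)$ for every choice of $\lambda\ge0$. In particular:*

2. *In the range of $n$ in part 1, $R(\hat f)=R_\ell+o_P(1)$ whenever $0\le\lambda\lesssim d^{-\alpha}$.*
3. *Let $\ell>\alpha$, $n/D_\ell\to\psi\in(0,\infty)$ and $(\lambda+\tau_\ell)/(\xi_\ell D_\ell)\to\zeta\in(0,\infty)$. Let $c\in(0,1)$ solve $\psi=c+\zeta c/(1-c)$. Then*
$$R(\hat f)=\frac{R_\ell+(1-c)^2\|f_\ell\|^2}{1-c^2/\psi}+o_P(1).$$

*Proof.* See Appendix C.3. ∎

The condition involving $D_{<\alpha}$ is vacuous for $\alpha\le1$. It appears for larger $\alpha$ because degeneracy does not prescribe the low degrees, and no method can learn them from far fewer than $D_{<\alpha}$ samples.

One case remains conditional. If the character takes negative values, $\alpha>2$ and $n<d^{2\alpha+2}$, then part 1 still applies, but interpolation and the transitions require checking Assumption C.

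## 5 Examples

### 5.1 Rotations of spherical signals

Let $SO(3)$ act on functions on $S^2$ with frequencies below $b$, so that $d=b^2$. A rotation by the angle $\phi$ has trace $\sin^2(b\phi/2)/\sin^2(\phi/2)\ge0$. Under the Haar measure, $\phi$ has density $\frac2\pi\sin^2(\phi/2)$ on $[0,\pi]$. Hence $M_1\asymp1$ and $M_k\asymp b^{2k-3}$ for $k\ge2$.

By Lemma 1, the degeneracy is $3/2$. Corollary 6 gives the whole learning curve for all $\lambda\ge0$, with transitions at $n\asymp d^{1/2},d^{3/2},d^{5/2},\dots$

### 5.2 Sets and graphs

Let $S_N$ permute the rows of an $N\times m$ array, or relabel the nodes of an $N\times N\times m$ array. The trace is $m\,\mathrm{fix}(g)$ or $m\,\mathrm{fix}(g)^2$. Each moment of $\mathrm{fix}(g)$ is at least one and is bounded uniformly in $N$, so $D_{\le k}\asymp m^k$.

By Corollary 5, minimum-norm interpolation has risk $R_\ell+o_P(1)$ when $d^\delta m^\ell\le n\le d^{-\delta}m^{\ell+1}$. The steps occur at powers of the number of channels $m$, rather than at powers of $d$.

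### 5.3 Multiply transitive groups

The affine group of $\mathbb F_d$ has order $\asymp d^2$. The group $PGL_2(\mathbb F_{d-1})$, acting on the projective line, has order $\asymp d^3$. In both cases, every element other than the identity fixes at most two points. By Lemma 1, and since permutation groups have $D_k\ge1$, the degeneracies are $2$ and $3$.

By formula (5) in Appendix A.2, $D_k=N_k/|G|+O(d^{k/2})$. In the notation of that appendix, $m_L=1/|G|+O(d^{-L/2})$. The proof of Lemma 1 then gives $|G|\tau_\ell\to\sum_{k>\ell}a_k$ for $\ell>2\alpha$. At these transitions,
$$\psi=\lim\frac{n|G|}{N_\ell},\qquad\zeta=\lim\frac{\lamb|G|+\sum_{k>\ell}a_k}{a_\ell},$$
where $\lamb|G|$ denotes the product of $\lambda$ and $|G|$. These are the parameters of the unaugmented estimator with $n|G|$ independent samples and ridge $\lambda|G|$. For an invariant target, each transformed copy is therefore worth one fresh observation, even though it repeats the label noise.

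## Appendix A. Proofs of the structural results

### A.1 Tools and notation

We use three published facts.

**(T1) Hypercontractivity** (Beckner, 1992). A polynomial $P$ of degree at most $k$ on the sphere satisfies $\|P\|_{L^q}\le C_{k,q}\|P\|_{L^2}$. Consequently, if each of $d^{O(1)}$ such variables has $L^2$ norm at most $a$, then their maximum has $L^q$ norm at most $d^{o(1)}a$.

**(T2) Matrix Rosenthal inequality** (Chen et al., 2012, Theorem A.1). For independent random vectors $v_i\in\mathbb R^p$ and $q\ge1$,
$$\Big\|\,\big\|\textstyle\sum_iv_iv_i^\top\big\|\,\Big\|_{L^q}\le2\big\|\textstyle\sum_i\mathbb Ev_iv_i^\top\big\|+C(q+\log2p)\,\big\|\max_i|v_i|^2\big\|_{L^q}.$$

**(T3) Lower tail** (Oliveira, 2016, Theorem 1.1). Let $v_1,\dots,v_m\in\mathbb R^p$ be i.i.d., with $\|a^\top v_1\|_{L^4}^2\le B\,\mathbb E(a^\top v_1)^2$ for all $a$. With probability at least $1-\eta$,
$$\frac1m\sum_iv_iv_i^\top\succeq\Big(1-CB\sqrt{(p+\log(2/\eta))/m}\Big)\,\mathbb Ev_1v_1^\top .$$

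Let $X\sim\mathcal N(0,I_d)$ and $e_k=\mathbb E|X|^{2k}=d(d+2)\cdots(d+2k-2)$. A harmonic of degree $k$ has the form $\langle T,x^{\otimes k}\rangle$, with $T$ symmetric and traceless. It is invariant exactly when $T$ lies in the range of the orthogonal projection $\Pi_k=\mathbb E_g\,g^{\otimes k}$.

The kernel $\langle x,x'\rangle^j$ has an eigenvalue $\nu_{j,k}\ge0$ on degree $k$. This eigenvalue vanishes for $k>j$, and $\nu_{k,k}=k!/e_k$. Since $N_k\nu_{j,k}^2\le\mathbb E\langle x,x'\rangle^{2j}\lesssim d^{-j}$ and $N_k\sim d^k/k!$, we have
$$\nu_{j,k}\lesssim d^{-(j+k)/2}.\tag{2}$$

Put $t_g=\operatorname{tr}g/d$. The variable $\langle x,gx\rangle$ has mean $t_g$ and variance at most $2/d$. By (T1), uniformly in $g$,
$$\|\langle x,gx\rangle-t_g\|_{L^q}\lesssim d^{-1/2}.\tag{3}$$
For even $L$, let $m_L=\mathbb E_x\mathbb E_g\langle x,gx\rangle^L=\sum_k\nu_{L,k}D_k$. Jensen's inequality and (3) give
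$$\mathbb E_gt_g^L\le m_L\lesssim\mathbb E_gt_g^L+d^{-L/2}.\tag{4}$$

Finally, let $\varrho(s)=\sum_{j>L}a_js^j$. Split $\xi_k=\xi_k'+\xi_k''$, where $\xi''_k$ is the eigenvalue of $\varrho(\langle x,x'\rangle)$. Both parts are nonnegative, and $\xi_k'=0$ for $k>L$. Since $|\varrho(s)|\le\varrho(1)s^L$, we have $\xi_k''\lesssim d^{-L/2}$.

### A.2 Proof of Lemma 1

We have $\liminf N_k\xi_k\ge\lim a_kN_k\nu_{k,k}=a_k$ for every $k$. Since $\sum_kN_k\xi_k=h(1)=\sum_ka_k$, it follows that $N_k\xi_k\to a_k$. For $j>\ell$ we also have $\xi_j\le h(1)/N_{\ell+1}$. This proves part 1.

For part 2, $D_k\le\operatorname{tr}\Pi_k=\mathbb E_g(\operatorname{tr}g)^k\le M_k$. The invariant homogeneous polynomials of degree $k$ form a space of dimension
$$D_k+D_{k-2}+\cdots=\frac1{k!}\sum_{\pi\in S_k}\mathbb E_g\prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}\big(g^{|o|}\big).\tag{5}$$
If the character is nonnegative, then so is every term. Keeping only the identity permutation gives $M_k\le1+k!\,D_{\le k}$. In the other direction, $D_{\le k}\le(k+1)M_k$.

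For part 3, take an even $L\ge2\ell$. Then
$$\sum_{j\ge\ell}\xi_jD_j\le\sum_{j=\ell}^L\xi_jD_j+\varrho(1)m_L .$$
Each term of the finite sum is $\lesssim d^{-j}M_j\le d^{-\ell}M_\ell$. By (4), $m_L$ satisfies the same bound. ∎

### A.3 Proof of Theorem 2

For symmetric traceless $T$, the variable $\langle T,X^{\otimes k}\rangle$ is the multiple Wiener integral $I_k(T)$, whose second moment is $k!\|T\|^2$. Therefore
$$z_{k,a}(x)=\sqrt{e_k/k!}\ \langle T_{k,a},x^{\otimes k}\rangle,$$
where the tensors $T_{k,a}$ are orthonormal and lie in the range of $\Pi_k$.

Let $F(x)=\sum_{a,b}A_{ab}\langle T_{k,a},x^{\otimes k}\rangle\langle T_{l,b},x^{\otimes l}\rangle$, which is homogeneous of degree $k+l$. Conditioning on $|X|$ gives
$$\operatorname{Var}F(X)\ge e_{k+l}\operatorname{Var}F(x)\ge e_ke_l\operatorname{Var}F(x)\ge\operatorname{Var}(z_k^\top Az_l).$$

By the product formula (Nualart, 2006, Proposition 1.1.3),
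$$F(X)=\sum_{r=0}^lr!\binom kr\binom lr I_{k+l-2r}(B_r),\qquad B_r=\sum_{a,b}A_{ab}\,T_{k,a}\otimes_rT_{l,b},$$
where $\otimes_r$ contracts $r$ pairs of indices. A term with $r=k$ is constant. Symmetrization does not increase norms, so
$$\operatorname{Var}F(X)\le C_k\sum_{r\le\min(l,k-1)}\|B_r\|^2 .$$

Fix such an $r$, and let $W$ be a $d^{k-r}\times d^{l-r}$ matrix with $\|W\|_F=1$. The Cauchy–Schwarz inequality, followed by Bessel's inequality in $b$, gives
$$\langle W,B_r\rangle^2=\Big(\sum_{a,b}A_{ab}\langle T_{k,a},(W\otimes I)T_{l,b}\rangle\Big)^2\le\|A\|_F^2\sum_a\langle T_{k,a},(WW^\top\otimes I)T_{k,a}\rangle .$$
The last sum is at most $D_k$. Since $WW^\top\otimes I\succeq0$, it is also at most
$$\operatorname{tr}\big(\Pi_k(WW^\top\otimes I)\big)=\mathbb E_g\Big[\operatorname{tr}\big(g^{\otimes(k-r)}WW^\top\big)(\operatorname{tr}g)^r\Big]\le M_r\le M_{k-1}.$$
Here we used $|\operatorname{tr}(OWW^\top)|\le\|W\|_F^2$ for orthogonal $O$. Taking the supremum over $W$ finishes the proof. ∎

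## Appendix B. Proof of Theorem 3

Call a degree $k$ *low* if $\xi_k>\kappa d^{-\delta}$, and *high* otherwise. By Lemma 1 and Assumption B, all low degrees are at most a fixed $\ell_0$. Define
$$u(x)=\big(\sqrt{c_k}\,z_k(x)\big)_{k\text{ low}},\qquad \Sigma=\mathbb Euu^\top\prec I,\qquad\theta=1-\frac{\operatorname{tr}\Sigma}n .$$
For high $k$ we have $\kappa c_k=\xi_k(1+O(d^{-\delta}))$. Thus (1) gives $\tau\le2n\kappa$ and
$$\theta=\frac{\lambda+\tau}{n\kappa}+O(d^{-\delta})\ge\theta_0:=\delta/2.\tag{6}$$

Let $A$ be a deterministic matrix with blocks $A_{kl}$. For $k\ge l$ we have $\|A_{kl}\|_F^2\le D_l\|A\|^2$, and $c_lD_l\le n$ by (1). By Theorem 2, the corresponding term of $u^\top Au$ has variance $\lesssim nc_k\min(D_k,M_{k-1})\|A\|^2$ if $k\ge1$, and is constant if $k=0$. Blocks with $k<l$ are handled by transposition. Assumption C and (T1) now give, for every fixed $q$,
$$\|u^\top Au-\operatorname{tr}(A\Sigma)\|_{L^q}\lesssim\varepsilon n\|A\|,\qquad\|v^\top u\|_{L^q}\lesssim|v|.\tag{7}$$
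Here $\varepsilon$ is a fixed negative power of $d$, and we may assume that $\varepsilon\ge n^{-1/2}$.

Let $U$ have rows $u_i^\top=u(x_i)^\top$, and let $S=U^\top U/n$. By (7) and (T1), $\max_i|u_i|^2$ has $L^q$ norm $O(n)$. By (T2), $\|S\|$ has $L^q$ norm $O(\log d)$.

### B.1 The high degrees act as a ridge

Let $K^{\rm hi}$ be the part of $K$ that comes from the high degrees.

**Lemma 7.** *There is $c_0>0$ such that $\|K^{\rm hi}-\tau I\|=O_P(n\kappa d^{-c_0})$.*

*Proof.* Fix an even $L\ge\ell_0$ so large that $n^2d^{\ell_0-L/2}\le\kappa/d$. The high-degree kernel equals
$$\sum_{k\text{ high}}\xi_k'z_k(x)^\top z_k(x')\ +\ \mathbb E_g\varrho(\langle x,gx'\rangle)\ -\ \sum_{k\text{ low}}\xi_k''z_k(x)^\top z_k(x').$$
We show that each of the three Gram matrices is close to its expected diagonal. These expected diagonals combine to give $\tau I$.

*The last term.* Its Gram matrix is positive semidefinite, with expected trace $\lesssim nd^{\ell_0-L/2}$. It is therefore negligible.

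*The middle term.* The expected sum of the absolute off-diagonal entries is $\lesssim n^2d^{-L/2}$, which is negligible.

For the diagonal, note that for $s,t\in[-1,1]$,
$$|s^j-t^j|\le2\max(|s|,|t|)^{j-1}\min(1,j|s-t|).$$
It follows that $|\varrho(s)-\varrho(t)|\lesssim(|t|^L+|s-t|^L)|s-t|^\gamma$. By (3), (4) and Minkowski's inequality,
$$\big\|\mathbb E_g\varrho(\langle x,gx\rangle)-\mathbb E_g\varrho(t_g)\big\|_{L^q}\lesssim d^{-\gamma/2}(m_L+d^{-L/2}).$$
We have $\nu_{L,k}\le\xi_k/a_L$, and $\nu_{L,k}\lesssim\kappa$ by (2). Hence
$$m_L\lesssim\sum_kD_k\min(\xi_k,\kappa)\le2n\kappa .$$
Taking $q$ large and using a union bound, all $n$ diagonal entries are within $O_P(n\kappa d^{-\gamma/4})$ of their mean.

*The first term.* Its Gram matrix is $\kappa VV^\top$, where $V$ has rows $v_i=(\sqrt{\xi_k'/\kappa}\,z_k(x_i))_{k\text{ high},\,k\le L}$. For these degrees $\xi_k'/\kappa\le\min(2c_k,d^{-\delta})$. Thus $\Gamma=\mathbb Ev_iv_i^\top$ satisfies $\|\Gamma\|\le d^{-\delta}$ and $\operatorname{tr}\Gamma\le2n$.

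The argument for (7) shows that $\max_i\big||v_i|^2-\operatorname{tr}\Gamma\big|$ has $L^q$ norm at most $n$ times a negative power of $d$. This controls the diagonal. With (T2), it also gives $\mathbb E\|V\|^2\lesssim n\log d$.

For the off-diagonal part we use decoupling, as in Vershynin (2012). This part equals $4\,\mathbb E_J[P_JVV^\top P_{J^c}]$, where $J$ is a uniform subset of $[n]$ and $P_J$ is the coordinate projection. Fix $J$, condition on the rows outside $J$, and apply (T2) to the vectors $V_{J^c}v_i$, $i\in J$. We obtain
$$\mathbb E\|V_JV_{J^c}^\top\|^2\lesssim nd^{-\delta}\,\mathbb E\|V\|^2+n\log d\ \mathbb E\max_{i\ne j}\langle v_i,v_j\rangle^2 .$$
Now $\mathbb E\langle v_1,v_2\rangle^2=\operatorname{tr}\Gamma^2\le2nd^{-\delta}$. Applying (T1) in each of the two variables, the right-hand side is at most $n^2d^{-\delta+o(1)}$, uniformly in $J$. Averaging over $J$ completes the proof. ∎

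### B.2 The low degrees are well conditioned

We first record a leave-one-out estimate. Let $\Lambda\succeq tI$ be deterministic, with $t>0$, and let $Q=(S+\Lambda)^{-1}$. A superscript $i$ means that sample $i$ is omitted, while the normalization $1/n$ is kept. Put
$$\rho_i=\frac1{1+u_i^\top Q^iu_i/n},\qquad\rho=\frac1{1+\mathbb E\operatorname{tr}(\Sigma Q)/n}.$$
The Sherman–Morrison formula gives $Qu_i=\rho_iQ^iu_i$.

The matrix $Q^i-Q$ is positive semidefinite, has rank at most one, and has norm at most $1/t$. Thus $\operatorname{tr}(\Sigma Q)$ has differences bounded by $1/t$. McDiarmid's inequality and (7) yield
$$\|\rho_i-\rho\|_{L^q}\lesssim\varepsilon/t.\tag{8}$$
The same holds if $S$ is formed from a fixed subset of the samples.

**Lemma 8.** *The matrix $Q_0=(S+\theta(I-\Sigma))^{-1}$ satisfies $\|Q_0\|=O_P(\log^4d)$.*

*Proof.* Write $S=S_1+S_2$, where $S_2$ uses the last $\lfloor\theta_0n/2\rfloor$ samples and $S_1$ uses the other $n_1$. Set $t=1/\log^2d$, $\Lambda=I-\Sigma+tI$ and $Q=(S_1+\Lambda)^{-1}$.

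The map $A\mapsto\operatorname{tr}(A(A+\Lambda)^{-1})$ is concave and increasing on positive semidefinite matrices, and $\mathbb ES_1\preceq\Sigma$. Therefore
$$n_1(1-\mathbb E\rho_1)=\mathbb E\operatorname{tr}(S_1Q)\le\operatorname{tr}\Sigma\le(1-\theta_0)n .$$
It follows that $\mathbb E\rho_1\ge\theta_0/2$. By (8), $\rho\ge\theta_0/4$, and so $\mathbb E\operatorname{tr}(\Sigma Q)\lesssim n$.

Let $\mathcal W$ be the span of the eigenvectors of $A_1=S_1+I-\Sigma$ with eigenvalue at most $t$. Every unit vector $v\in\mathcal W$ satisfies $v^\top\Sigma v\ge1-t\ge1/2$. Hence $\operatorname{tr}(\Sigma Q)\ge\dim\mathcal W/(4t)$, which gives $\dim\mathcal W=o_P(n)$.

The space $\mathcal W$ is independent of $S_2$. By (T1) and (T3), with probability tending to one,
$$v^\top S_2v\ge\theta_0|v|^2/10\quad\text{for all }v\in\mathcal W,\qquad\text{and}\qquad\|S_2\|\le\log^2d .$$
On this event, decompose a unit vector as $v=v'+v''$, with $v'\in\mathcal W$ and $v''\perp\mathcal W$. Then
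$$v^\top A_1v\ge t|v''|^2,\qquad|S_2^{1/2}v|\ge\sqrt{\theta_0/10}\,|v'|-|v''|\log d .$$
Use the first bound if $|v''|\ge\sqrt{\theta_0}/(10\log d)$, and the second otherwise. In both cases $v^\top(A_1+S_2)v\gtrsim\log^{-4}d$. Finally, $S+\theta(I-\Sigma)\succeq\theta_0(A_1+S_2)$. ∎

### B.3 The risk of the low-degree estimator

Let $b=\mathbb E[yu]$, $\mathcal E(w)=\mathbb E(y-u^\top w)^2$ and $\omega=\operatorname{tr}(\Sigma^2)/n$. Then $|b|=O(1)$ and $\omega\le1-\theta_0$.

**Lemma 9.** *Let $t=d^{-\eta}$, where $\eta>0$ is a sufficiently small constant, and suppose that $|y|\le1/t$. Put $\Lambda=\theta(I-\Sigma)+tI$, $Q=(S+\Lambda)^{-1}$ and $w=QU^\top Y/n$. Then $|w|=O_P(1)$ and*
$$\mathcal E(w)=\frac{\mathcal E(b)}{1-\omega}+o_P(1).$$

*Proof.* Write $O_*(a)$ for a quantity whose $L^q$ norm is $\lesssim t^{-C}a$ for every fixed $q$, where $C$ is an absolute constant. We choose $\eta$ so small that $t^{-C}\varepsilon\le t$ for the finitely many values of $C$ that occur.

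Comparing the ridge objective at $w$ and at $0$ gives $|w|\le t^{-3/2}$. The same bound holds when samples are omitted. By (7), the residual $r_i=y_i-u_i^\top w^i$ is $O_*(1)$. The Sherman–Morrison formula gives
$$y_i-u_i^\top w=\rho_ir_i,\qquad w-w^i=\rho_ir_iQ^iu_i/n=O_*(n^{-1/2}).\tag{9}$$

*Step 1: the value of $\rho$.* Let $\bar Q=(\rho\Sigma+\Lambda)^{-1}$, so that $Q-\bar Q=Q(\rho\Sigma-S)\bar Q$. By (8) and the rank-one bound on $Q^1-Q$,
$$\mathbb E\operatorname{tr}\big(\Sigma(Q-\bar Q)\big)=\rho\,\mathbb E\operatorname{tr}(\Sigma Q\Sigma\bar Q)-\mathbb E\big[\rho_1u_1^\top\bar Q\Sigma Q^1u_1\big]=O_*(\varepsilon n).$$
Therefore $\Phi(\rho)=1+O(t)$, where
$$\Phi(s)=s+\tfrac1n\operatorname{tr}\big(s\Sigma(s\Sigma+\Lambda)^{-1}\big).$$
We have $\Phi'\ge1$ and $\Phi(\theta)=\theta+\theta(1-\theta)/(\theta+t)=1+O(t)$. Hence $\rho=\theta+O(t)$, and $\rho\bar Q=I+O(t)$ in operator norm.

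*Step 2: an expansion of $w$.* Let $\zeta_i=r_iu_i-(b-\Sigma w^i)$, which has mean zero given the other samples. Let $Z=\frac1n\sum_i\zeta_i$. By (9), the normal equations read $\Lambda w=\frac1n\sum_i\rho_ir_iu_i$. Replacing $\rho_i$ by $\rho$ causes an error of norm at most
$$\|S\|^{1/2}\Big(\frac1n\sum_i(\rho_i-\rho)^2r_i^2\Big)^{1/2}=O_*(\varepsilon).$$
Using (9) again, we get $(\rho\Sigma+\Lambda)w=\rho(b+Z)+O_*(\varepsilon)$. By Step 1,
$$\|w-b-Z\|_{L^2}\lesssim t\,(1+\|Z\|_{L^2}).\tag{10}$$

*Step 3: second moments of $Z$.* Let $B\in\{I,\Sigma\}$. By (7),
$$\mathbb E\zeta_1^\top B\zeta_1=\operatorname{tr}(B\Sigma)\,\mathbb Er_1^2+O_*(\varepsilon n).$$
By (9), $\mathbb Er_1^2=\mathbb E\mathcal E(w^1)=\mathbb E\mathcal E(w)+O(t)$.

For the cross terms, define $\zeta_1'$ and $\zeta_2'$ by using $w^{12}$ in place of $w^1$ and $w^2$. Both $\zeta_1$ and $\zeta_1'$ are centered in sample 1, and $\zeta_1'$ does not depend on sample 2. The same holds with the indices exchanged. Therefore
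$$\mathbb E\zeta_1^\top B\zeta_2=\mathbb E(\zeta_1-\zeta_1')^\top B(\zeta_2-\zeta_2').$$
As in (9), $\zeta_1-\zeta_1'=s_2(u_1u_1^\top-\Sigma)Q^{12}u_2/n$ for a scalar $s_2=O_*(1)$, and similarly for $\zeta_2-\zeta_2'$. The last integrand is thus
$$\frac{s_1s_2}{n^2}\,u_2^\top Q^{12}(u_1u_1^\top-\Sigma)B(u_2u_2^\top-\Sigma)Q^{12}u_1 .$$
If a matrix $A$ is independent of samples 1 and 2 and has norm at most $t^{-2}$, then (7) gives $u_1^\top Au_2=O_*(n^{1/2})$ and $u_i^\top Au_i=O_*(n)$. Expanding the two brackets produces four terms. One is a product of three bilinear forms, two are products of a bilinear and a quadratic form, and one is a single bilinear form. Each is $O_*(n^{3/2})$. The cross terms are therefore $O_*(n^{-1/2})$, and
$$\mathbb EZ^\top BZ=\frac{\operatorname{tr}(B\Sigma)}n\,\mathbb E\mathcal E(w)+O(t).\tag{11}$$

*Step 4: the mean and variance of the risk.* We have
$$\mathcal E(w)=\mathcal E(b)+2(\Sigma b-b)^\top(w-b)+(w-b)^\top\Sigma(w-b).$$
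Since $\mathbb EZ=0$, equations (10) and (11) give
$$\mathbb E\mathcal E(w)=\mathcal E(b)+\omega\,\mathbb E\mathcal E(w)+O(t)\big(1+\mathbb E\mathcal E(w)\big).$$
As $\omega\le1-\theta_0$, we obtain $\mathbb E\mathcal E(w)=\mathcal E(b)/(1-\omega)+O(t)$. Then (10) and (11) also give $\mathbb E|w|^2=O(1)$.

Finally,
$$\mathcal E(w)-\mathcal E(w^1)=2(\Sigma w^1-b)^\top(w-w^1)+(w-w^1)^\top\Sigma(w-w^1).$$
Both terms are $O_*(1/n)$, by (9) and the bound for linear forms in (7). The Efron–Stein inequality gives $\operatorname{Var}\mathcal E(w)=O_*(1/n)=o(1)$. ∎

### B.4 Completing the proof

Let $w_0=Q_0U^\top Y/n$. Since $Q_0SQ_0\preceq Q_0$, every $a\in\mathbb R^n$ satisfies
$$|Q_0U^\top a/n|^2\le\|Q_0\|\,|a|^2/n.\tag{12}$$

Apply Lemma 9 to the labels $\tilde y=y\mathbf 1\{|y|\le1/t\}$, and call the resulting vector $\tilde w$. Then
$$w_0-\tilde w=tQ_0\tilde w+Q_0U^\top(Y-\tilde Y)/n .$$
By Assumption A, $\mathbb E(y-\tilde y)^2\lesssim t^\delta$. Hence Lemma 8 and (12) give $|w_0-\tilde w|=o_P(1)$. Truncation changes both $b$ and $\sqrt{\mathcal E(\cdot)}$ by $o(1)$. For the original labels we conclude that
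$$\mathcal E(w_0)=\frac{\mathcal E(b)}{1-\omega}+o_P(1).\tag{13}$$

We now compare $\hat f$ with $u^\top w_0$. By Lemma 7 and (6), $K^{\rm hi}+\lambda I=n\kappa\theta\,\Omega^{-1}$, where $\|\Omega-I\|=O_P(d^{-c_1})$ for some $c_1>0$. In particular, with probability tending to one, $K+\lambda I$ is invertible and $|\beta|\lesssim|Y|/(n\kappa)$. The high-degree part of $\hat f$ then has squared $L^2$ norm at most
$$\Big(\max_{k\text{ high}}\xi_k\Big)\,\beta^\top K^{\rm hi}\beta=O_P(d^{-\delta}).$$

The low-degree part of $\hat f$ is $u^\top\hat w$, where $\hat w=\kappa(I-\Sigma)^{-1}U^\top\beta$. The equation $(K+\lambda I)\beta=Y$ becomes $Y-U\hat w=n\kappa\theta\,\Omega^{-1}\beta$. Thus $|Y-U\hat w|=O_P(\sqrt n)$ and
$$\theta(I-\Sigma)\hat w=U^\top\Omega(Y-U\hat w)/n .$$
Equivalently, $\hat w-w_0=Q_0U^\top(\Omega-I)(Y-U\hat w)/n$. This is $o_P(1)$, by (12) and Lemma 8. Therefore $R(\hat f)=\mathcal E(w_0)+o_P(1)$.

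It remains to identify the limit in (13). Since $c_k\le d^{-\delta}$ for high $k$,
$$\mathcal E(b)=\mathbb Ey^2-\sum_{k\text{ low}}(2c_k-c_k^2)\|f_k\|^2=\sigma^2+\sum_k(1-c_k)^2\|f_k\|^2+o(1).$$
By (1), we also have $\omega=\frac1n\sum_kc_k^2D_k+o(1)$. ∎

## Appendix C. Proofs of the consequences

### C.1 Proof of Proposition 4

We first show that Assumption C holds whenever $M_k\lesssim D_{\le k}$ for all fixed $k\ge2$. The case $k=1$ is immediate, because $M_0=1$. For $k\ge2$, Lemma 1 gives $c_k\lesssim c_j$ for $j\le k$. Thus $c_kM_k\lesssim\sum_{j\le k}c_jD_j\le n$. By Hölder's inequality,
$$c_kM_{k-1}\le(c_kM_k)^{1-1/k}\lesssim n^{1-1/k},$$
which suffices because $n\ge d^\delta$. Case 1 now follows from Lemma 1.

For case 2, $\mathbb E_g(\operatorname{tr}g)^2$ is the dimension of the algebra of matrices that commute with $G$. This algebra is a direct sum of full real, complex and quaternionic matrix algebras. In each of these, the self-adjoint part has at least a quarter of the dimension. The self-adjoint part of the whole algebra has dimension $1+D_2$. Hence $M_2\lesssim d^{2-\alpha}$, and $M_k\le d^{k-2}M_2\lesssim D_k$ for all $k\ge2$.

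For case 3, let $J$ be the least even integer with $J\ge3\alpha$. Use $D_j\lesssim d^j$ for $j<\alpha$ and $D_j\lesssim d^{j-\alpha}$ otherwise. Then (2) and (4) give
$$M_J\le1+d^Jm_J\lesssim\sum_{j\le J}d^{(J-j)/2}D_j\lesssim d^{(J+\alpha)/2}+d^{J-\alpha}\lesssim d^{J-\alpha}.\tag{14}$$
For $k>J$, this implies $M_{k-1}\lesssim D_k/d$, so that $c_kM_{k-1}\lesssim n/d$. For $k\le J$, we have $D_k\le M_J\lesssim d^{J-\alpha}$, and $J-\alpha<2\alpha+2$. ∎

### C.2 Proof of Corollary 5

We begin with a criterion for a plateau. Suppose that, for some $\delta'>0$,
$$D_{\le\ell}=o(n),\qquad d^{-\ell-1+\delta'}\lesssim\kappa\lesssim d^{-\ell-\delta'}.\tag{15}$$
Then $c_k\to1$ for $k\le\ell$, and $\sup_{k>\ell}\xi_k/\kappa\lesssim d^{-\delta'}$. Equation (1) gives $n\kappa=(1+o(1))(\lambda+\tau_\ell)$, so Assumption B holds with a small enough $\delta$. Moreover, $\sum_kc_k^2D_k=o(n)$, and hence $R_*=R_\ell+o(1)$.

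It now suffices to verify (15), since Proposition 4 supplies Assumption C. By (1) and Lemma 1,
$$(n-D_{\le\ell})\kappa\le\lambda+\tau_\ell\lesssim\lambda+d^{-\ell}D_{\le\ell}\lesssim nd^{-\ell-\delta}.$$
This is the upper bound on $\kappa$. The first alternative in the corollary gives $c_{\ell+1}\le n/D_{\ell+1}\le d^{-\delta}$. The second gives $\kappa\ge\lambda/n\ge d^{-\ell-1+\delta}$. Each implies the lower bound. ∎

### C.3 Proof of Corollary 6

Estimate (14) used only the degeneracy. With Lemma 1, it gives $\sum_{k\ge\alpha}\xi_kD_k\lesssim d^{-\alpha}$. Since $D_{<\alpha}=o(n)$, equation (1) yields $n\kappa\lesssim\lambda+d^{-\alpha}$.

Choose a fixed $k_0\ge\alpha$ with $D_{k_0}\ge nd$. Then $c_{k_0}\le1/d$, so $\xi_{k_0}\le2\kappa/d$. It follows that $\kappa\gtrsim d^{-k_0}$ and $\tau\ge\xi_{k_0}D_{k_0}\gtrsim d^{-\alpha}$. Thus, for every $\lambda\ge0$, Assumption B holds with a small enough $\delta$, and
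$$n\kappa\asymp\lambda+d^{-\alpha}.\tag{16}$$
In the cases of Proposition 4, Theorem 3 therefore applies for every $\lambda\ge0$.

In parts 1 and 2, we have $D_{\le\ell}\lesssim D_{<\alpha}+d^{\ell-\alpha}\lesssim nd^{-\delta}$, and (16) implies (15). This proves part 2.

For part 1, we check Assumption C directly. For $k\le\ell$, we have $c_kD_k\le D_k\lesssim nd^{-\delta}$. The range of $n$ forces $\ell+1>\alpha$. Hence, for $k>\ell$,
$$c_kD_k\le\xi_kD_k/\kappa\lesssim nd^{-\alpha}/\lambda=nd^{-\delta/2}.$$

In part 3, we have $\lambda\lesssim d^{-\alpha}$, so (16) gives $\kappa\asymp d^{-\ell}$. Then $c_k\to1$ for $k<\ell$, $\sup_{k>\ell}c_k\to0$, and $D_{<\ell}=o(n)$. Equation (1) becomes
$$n=c_\ell D_\ell+(\lambda+\tau_\ell)/\kappa+o(n).$$
Since $\xi_\ell/\kappa=c_\ell/(1-c_\ell)$, dividing by $D_\ell$ shows that $c_\ell\to c$. Finally, $\frac1n\sum_kc_k^2D_k\to c^2/\psi$, which gives the formula. ∎
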